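# A statistical–computational gap for smooth optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel sums-of-squares solve optimal transport between very smooth densities to accuracy $\varepsilon$ in time $\varepsilon^{-\omega}$, with $\omega$ independent of the dimension $d$, provided that the optimal potentials are smooth as well. Dimension-free statistical rates do not need this proviso. We show that dimension-free running times do, unless discrete logarithms on elliptic curves can be computed in subexponential time. Our result holds for a fixed smooth cost on the cube, and for the quadratic cost between two fixed submanifolds or two fixed open sets. In each case, an algorithm with exponent $\omega$ for nearly uniform densities of any given smoothness computes discrete logarithms on curves over $\mathbb F_p$ in time $p^{O(\omega/\sqrt d)}$. Under the usual hardness assumption, estimators running in time $n^b$ on $n$ samples therefore converge no faster than $n^{-O(b/\sqrt d)}$, whereas unrestricted estimators approach $n^{-1/2}$.

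## 1 Introduction

Optimal transport (OT) is hard to estimate in high dimension: the plugin estimator of the squared Wasserstein distance converges at rate $n^{-2/d}$ (Chizat et al., 2020). Smoothness removes this obstacle. As the regularity of the problem grows, the rates for densities and for transport maps approach the parametric one (Niles-Weed and Berthet, 2022; Hütter and Rigollet, 2021). For the estimators of these works, however, no running time with a dimension-free exponent was available.

Vacher et al. (2021) showed that smoothness can also help computation. Their sum-of-squares method approximates $W_2^2$ in time $\tilde O(\varepsilon^{-4})$ once the smoothness $m$ exceeds $3d$, with a constant depending on $d$. Muzellec et al. (2021) obtained nearly minimax transport maps in the same way, and Lin et al. (2023) designed a faster solver. For Hölder densities on the cube, Jacobs and Phillips (2026) obtain the exponent $\max(2,\frac{d+1+o(1)}{1+\alpha})$. All these guarantees go through the regularity of the optimal *potentials*. That regularity is fragile: it fails for non-convex supports (Caffarelli, 1992) and for general costs (Loeper, 2009). By contrast, estimating the OT value at a dimension-free statistical rate only requires smooth *densities*. Do smooth data also suffice for a dimension-free algorithm?

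Existing lower bounds do not answer this question. Those of Taşkesen et al. (2023), Altschuler and Boix-Adserà (2022) and Niles-Weed and Rigollet (2022) let the dimension grow with the input, and are compatible with a running time $C(d)\varepsilon^{-4}$. Query lower bounds for matching and transport (Behnezhad et al., 2023; Azarmehr et al., 2025) rely on an input too large to read, whereas about $\varepsilon^{-d/m}$ numbers describe a smooth density. The usual reductions from satisfiability face a further obstacle. Changing a mass $\varepsilon$ changes OT by $O(\varepsilon)$, so a witness hidden in one small cell has no visible effect.

**Contributions.** We answer the question in the negative, under a standard cryptographic assumption.

1. **A lower bound in fixed dimension.** Every algorithm needs an exponent $\Omega(\sqrt d)$, however large $m$ is and whatever its constant (Theorem 2). The cost and the supports are fixed, and the densities are given explicitly. The bound holds in particular for $W_2^2$. To our knowledge, this is the first statistical–computational gap for smooth OT in fixed dimension (Corollary 11).
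2. **A reduction that spreads the mass.** Minimum cuts can evaluate circuits, using capacities that grow at each layer by a factor comparable to the fan-out (Goldschlager et al., 1982). Our main tool, Lemma 5, searches through $q^\kappa/4$ candidates while losing only a factor $O_\kappa(q)$. Iterating it gives a hard flow problem that requires little precision, which we then embed in smooth OT.

## 2 Notations and background

A *setting* consists of bounded sets $X,Y\subset\mathbb R^{d'}$, reference probability measures $\mu_0,\nu_0$ on them, and a cost $c$. We write $\mathrm{OT}(\mu,\nu)=\inf_\pi\int c\,d\pi$, where $\pi$ ranges over couplings. For $c(x,y)=\|x-y\|^2$ this is $W_2^2(\mu,\nu)$.

**Assumption 1** ($m$-times differentiable densities). The probability measures are $\mu=(1+f)\mu_0$ and $\nu=(1+g)\nu_0$, where $f,g\in C^m(\mathbb R^{d'})$ have all derivatives of orders $0,\dots,m$ bounded by $1/2$.

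A *spline* is a sum of products of univariate piecewise polynomials with rational data. A randomized algorithm has *exponent* $\omega\ge1$ if it does the following. Given $\varepsilon$, and splines $f,g$ that satisfy Assumption 1 and are described by at most $1/\varepsilon$ bits, it returns $\mathrm{OT}(\mu,\nu)$ within $\varepsilon$, with probability at least $2/3$, in $O(\varepsilon^{-\omega})$ bit operations. The constant may depend on the setting and on $m$.

In the *elliptic curve discrete logarithm problem* (ECDLP), we are given a curve over a prime field $\mathbb F_p$ whose group has known prime order $r$, a generator $P$, and $Q=sP$. We must find $s\in[0,r)$. The best known running time is $p^{1/2+o(1)}$ (Pollard, 1978), which is optimal for generic algorithms (Shoup, 1997).

**Assumption 2** (hardness). For some $\gamma>0$, no randomized algorithm solves all instances of ECDLP in time $O(p^\gamma)$.

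We will need the following simulation result.

**Theorem 1** (Williams, 2025). *A language decided by a multitape Turing machine in time $t(\ell)\ge\ell$ can be decided with work space $O(\sqrt{t(\ell)\log t(\ell)})$.*

Finally, we describe large flow networks by short lists. A *compressed network* has $L$ Boolean variables and a list of *blocks*. A block $b$ has a set $I_b$ of variables, and one vertex for each assignment of $I_b$. The source and the sink are blocks with no variables.

Arcs come in *bundles*. A bundle from $b$ to $b'$ specifies a capacity $w$, a set $I\subset I_b\cap I_{b'}$, and fixed values for $I_b\setminus I$ at the tail and for $I_{b'}\setminus I$ at the head. It contains one arc of capacity $w$ for each assignment of $I$. The *volume* of the network is the sum of $w(2^{|I_b|}+2^{|I_{b'}|})$ over its bundles.

## 3 A computational lower bound

**Theorem 2.** *There is an absolute constant $C$ such that, for every $d\ge5$, there are settings of each of the following kinds.*

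- (A) *$X=Y=[0,1]^d$ with Lebesgue measure, and $c$ is $C^\infty$.*
- (B) *$X,Y\subset\mathbb R^{d+27}$ are graphs of $C^\infty$ maps on $[0,1]^d$, with the images of Lebesgue measure, and $c=\|x-y\|^2$.*
- (C) *$X,Y\subset\mathbb R^{d+27}$ are bounded open sets with normalized Lebesgue measure, and $c=\|x-y\|^2$.*

*In each of them and for every $m\ge1$, an algorithm with exponent $\omega$ yields a randomized algorithm for ECDLP running in time $O(p^{C\omega/\sqrt d})$. Under Assumption 2, therefore, $\omega\ge\gamma\sqrt d/C$.*

**Proof.** We proceed in four steps, and defer the proofs of the intermediate statements to Appendix A.

1. We reduce ECDLP to the comparison of two nearly shift-invariant fingerprints.
2. We make a minimum cut compute these fingerprints, with moderate total capacity.
3. We realize the network as an OT problem in setting (A).
4. We pass to the quadratic cost.

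Fix $d$ and $m$, and let $\ell=\lceil\log_2r\rceil$ tend to infinity. *Constants in an $O(\cdot)$ or $\Theta(\cdot)$ appearing in an exponent are absolute.* Other constants, the $o(\cdot)$ terms, and the meaning of "$\ell$ large" may depend on $d$ and $m$.

Let $\kappa=\lceil\sqrt d\rceil$, let $q$ be the power of two in $[\sqrt\ell,2\sqrt\ell)$, and set
$$N=q^\kappa/4,\qquad J=12\ell,\qquad M=N^K,\qquad W=q^{8K},$$
where $K$ is the largest integer with $MW\le r/10$. Since $Nq^8\ge q^\kappa$, we have $q^K\le2^{\ell/\kappa}$. Hence
$$\ell^K,\quad W,\quad r/M\quad\text{are all at most}\quad2^{O(\ell/\kappa)}.\tag{1}$$

**Fingerprints.** We compare the sequences $(aP+\theta Q)_a$ for $\theta=0,1$, which differ by a shift of $s$. Draw independent, uniformly random $\mathbb F_2$-affine maps $h_0$ and $h_{tji}$, for $t\in[K]$, $j\in[J]$, $i\in[\kappa]$. The map $h_0$ sends encodings of points to $\{0,1\}^J$, and $h_{tji}$ sends $\{0,1\}^J$ to $[q]\simeq\{0,1\}^{\log_2q}$. Each has uniform, pairwise independent values.

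For $a\in[0,M)$, identified with $\mathbb Z_M$, define the label
$$z^\theta_0(a)=\min_{0\le j<W}h_0\big((a+jM)P+\theta Q\big).$$
This step makes the shift approximately cyclic. It is min-hashing (Broder, 1997), used as in distributed discrete logarithm protocols (Boyle et al., 2016, 2022).

Let $\Pi=\mathbb Z_N\times[q]$. The group $\mathbb Z_N$ acts on tuples $((b_i,v_i))_{i\le\kappa}\in\Pi^\kappa$ by adding the same element to every $b_i$. There are $R=4N^\kappa$ orbits, each of size $N$. Put $M_t=M/N^t$. For $a\in\mathbb Z_{M_t}$ and orbits $\mathcal C_1,\dots,\mathcal C_t$, define $z^\theta_t(a;\mathcal C_1,\dots,\mathcal C_t)\in\{0,1\}^J$ by letting its $j$-th bit be
$$\bigvee_{((b_i,v_i))_i\in\mathcal C_t}\ \bigwedge_{i=1}^\kappa\Big[h_{tji}\big(z^\theta_{t-1}(a+b_iM_t;\mathcal C_1,\dots,\mathcal C_{t-1})\big)=v_i\Big].\tag{2}$$
Because $\mathcal C_t$ is an orbit, this does not depend on the representative of $a$ in $\mathbb Z_{M_{t-1}}$. Formula (2) is a cyclic variant of the tribes function of Ben-Or and Linial (1985).

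Let $\vartheta$ be the fraction of sequences $(\mathcal C_1,\dots,\mathcal C_K)$ for which $z_K^0\ne z_K^1$.

**Lemma 3.** *If $0\le s<M$, then $\mathbb E\vartheta=o(1)$. If $r/10\le s\le9r/10$, then $\mathbb E\vartheta=1-o(1)$.*

Suppose that we can compute $\vartheta$ within $1/5$. Comparing with $1/2$ gives a test that accepts the first case and rejects the second. Repeating it $O(\ell)$ times makes its errors negligible.

Apply the test to $Q-jMP$ for $0\le j\le r/M$. Some $j$ is accepted, and any accepted $j$ locates $s/r$ modulo $1$ within $1/10$. Do the same for $2^iQ$, $0\le i\le\ell$. An approximation of $2^{i+1}s/r$ within $\delta\le1/10$ leaves two antipodal candidates for $2^is/r$, one of which is correct within $\delta/2$. The coarse approximation of $2^is/r$ selects it. Descending from $i=\ell$ determines $s$. By (1), ECDLP thus reduces to $2^{O(\ell/\kappa)}$ computations of $\vartheta$.

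**From fingerprints to flows.** Consider a circuit made of leaves with fixed values and of AND and OR gates of any fan-in. Wires may be negated. Each node $v$ has a value $u^*_v\in\{0,1\}$ and a weight $w_v\ge0$.

Call a gate *triggered* if it is a true OR or a false AND. Its *witnesses* are the incoming wires that carry its own value. The circuit is *balanced* if the triggered gates can distribute their weights along their witnesses so that every node $v$ receives at most $w_v/2$.

**Lemma 4.** *In a balanced circuit without negations, $u^*$ minimizes over Boolean vectors $u$ the function*
$$\begin{aligned}\mathcal E(u)={}&\sum_{v\text{ leaf}}w_v|u_v-u_v^*|+\sum_{v\text{ OR}}w_v\Big(u_v+2\sum_{i\to v}(u_i-u_v)_+\Big)\\&+\sum_{v\text{ AND}}w_v\Big(1-u_v+2\sum_{i\to v}(u_v-u_i)_+\Big).\end{aligned}$$
*The minimum is the total weight of the triggered gates.*

The function $\mathcal E$ is a cut function, and the precision we need is governed by the total weight. Implemented as written, (2) would multiply this weight by $N$ at each level, because any one of the $N$ conjunctions may be the only witness. We would then need precision $N^{-K}$, and the reduction would prove nothing. The next lemma avoids this loss.

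**Lemma 5.** *Let $y_i(\pi)$, for $i\in[\kappa]$ and $\pi\in\Pi$, be inputs of which exactly $N$ are true for each $i$. The $R$ functions*
$$Z(\mathcal C)=\bigvee_{(\pi_i)\in\mathcal C}\bigwedge_iy_i(\pi_i)$$
*are computed by a balanced circuit of depth four and size $2^{o(\ell)}$. Neither the circuit nor its weights depend on the input values. Weights are constant within each layer. The outputs have total weight $1$, and every layer, including the inputs, has total weight at most $8\kappa4^\kappa q$.*

The idea is to replace each conjunction, which is rarely true, by a conjunction of $q$-fold disjunctions, which is often true. Many candidates can then share one gate, although at most one of them ever uses it.

Call a compressed network *admissible* if it has at most $C_0\kappa\ell$ variables, with $C_0$ absolute, description length $2^{o(\ell)}$, and volume $2^{O(\ell/\kappa)}$.

**Proposition 6.** *In time $2^{o(\ell)}$ one can construct two admissible networks whose maximum flows differ by exactly $\vartheta$.*

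**From flows to transport.** We use three coordinates to record the list of bundles. The variables are stored in the binary digits of the other $d-3$ coordinates, on which the densities will not depend. Storing them requires precision $2^{-O(\kappa\ell/d)}$, while the volume requires precision $2^{-O(\ell/\kappa)}$. Balancing the two explains the choice of $\kappa$.

**Proposition 7.** *There are $C^\infty$ maps $\varphi,\psi:[0,1]^d\to\mathbb R^{27}$, computable in polynomial time, such that*
$$c(x,y)=\|x-y\|^2-2\langle\varphi(x),\psi(y)\rangle\tag{3}$$
*is nonnegative, vanishes on the diagonal, and has the following property for every $m$. For some $\varepsilon=2^{-\Theta(\ell/\sqrt d)}$, the maximum flow of an admissible network can be read within $1/10$ from $\varepsilon$-approximations of $2^{O(\ell/\kappa)}$ values*
$$\mathrm{OT}\big((1+f)\,dx,(1+g)\,dy\big).$$
*Each pair $f,g$ consists of splines built in time $2^{o(\ell)}$, whose derivatives of orders $0,\dots,m$ are bounded by $2^{-\sqrt\ell}$.*

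With the cost (3), an algorithm with exponent $\omega$ therefore solves ECDLP in time $2^{O(\ell/\kappa)}\varepsilon^{-\omega}=2^{O(\omega\ell/\sqrt d)}$. Since $2^\ell=\Theta(p)$ by Hasse's bound, this proves (A).

**The quadratic cost.** Let $X,Y$ be the graphs of $\varphi,\psi$. By (3),
$$\|(x,\varphi(x))-(y,\psi(y))\|^2=c(x,y)+\|\varphi(x)\|^2+\|\psi(y)\|^2.\tag{4}$$
The OT values in (A) and (B) thus differ by two integrals, which Monte Carlo approximates in time $\varepsilon^{-O(1)}$. This proves (B).

For (C), set $d'=d+27$ and, for $j\ge1$,
$$X_j=\Big\{\frac{e_1}{j}+\frac{r_0}{j^2}\big(x,\varphi(x)+2^{-j}z\big):x\in(0,1)^d,\ z\in(0,1)^{27}\Big\}.$$
Define $Y_j$ likewise with $\psi$, and let $X=\bigcup_jX_j$ and $Y=\bigcup_jY_j$. The sets $X_j$ and $Y_j$ have equal volume. For a small rational $r_0$, both lie in the cube $\Omega_j$ of center $e_1/j$ and half-side $1/(100d'j^2)$.

The diameter of $\Omega_j$ is smaller than its distance to every other $\Omega_{j'}$. Suppose two measures give the same mass to each cube. In any coupling, the mass leaving a cube equals the mass entering it, and recoupling these inside the cube lowers the cost. Hence $W_2^2$ is the sum of the costs within the cubes.

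Given $f,g$ from Proposition 7, take $j=\lceil2\log_2(1/\varepsilon)\rceil$. Let $\tilde\mu$ have density $1+f(x)$ on $X_j$ and $1$ elsewhere, and define $\tilde\nu$ similarly. Extend the perturbations to $\mathbb R^{d'}$ using a spline cutoff equal to $1$ on $\Omega_j$ and supported in its double. Rescaling and cutting off multiply derivative bounds by $O(j^{2m})=o(2^{\sqrt\ell})$, so Assumption 1 holds. By (4), and because $c$ vanishes on the diagonal,
$$\frac{W_2^2(\tilde\mu,\tilde\nu)-W_2^2(\mu_0,\nu_0)}{\mu_0(X_j)\,r_0^2j^{-4}}=\mathrm{OT}\big((1+f)dx,(1+g)dy\big)+\int\|\varphi\|^2f+\int\|\psi\|^2g+O(\varepsilon^2).$$
The denominator is efficiently computable and exceeds $\varepsilon^{55}$ for large $\ell$. Two calls at accuracy $\varepsilon^{56}$ therefore suffice, which proves (C). ∎

**Discussion and remarks.**

**Remark 8.** Theorem 2 is consistent with Vacher et al. (2021) and Muzellec et al. (2021), whose arguments use smooth potentials. It shows that no other method can match their dimension-free exponents from the smoothness of the densities and the cost alone.

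**Remark 9.** The bound also applies to transport plans. Suppose we can sample from a measure within $W_1$-distance $\varepsilon$ of an optimal plan. Averaging $c$ over $O(\varepsilon^{-2})$ samples then gives the OT value within $O(\varepsilon)$.

**Remark 10.** Two questions remain open. Discretization gives an exponent $O(d)$, and we do not determine the optimal exponent between $\sqrt d$ and $d$. Also, the sets in (C) have infinitely many thin components, so we do not cover the quadratic cost on non-convex Lipschitz domains.

## 4 Consequences for estimation

An *estimator* receives $n$ independent samples from each measure. When its running time is bounded, we regard it as a randomized algorithm that reads the samples to a finite precision of its choice. Its *risk* is the supremum of $\mathbb E|\widehat{\mathrm{OT}}-\mathrm{OT}(\mu,\nu)|$ under Assumption 1.

**Corollary 11.** *In each setting of Theorem 2 and for every $m\ge1$:*

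1. *some estimator has risk $O(n^{-m/(2m+d')})$;*
2. *under Assumption 2, an estimator with running time $O(n^b)$ and risk $O(n^{-\alpha})$, where $0<\alpha\le1\le b$, must satisfy $\alpha\le C'b/(\gamma\sqrt d)$, with $C'$ absolute.*

**Proof.** For the first claim, use the empirical $L^2(\mu_0)$ projection onto piecewise polynomials of degree less than $m$ on a grid of mesh $h$. Its bias is $O(h^m)$. Its integrated variance is $O(h^{-d'}/n)$, since the density is at most $3/2$. Choose $h=n^{-1/(2m+d')}$. Taking the positive part and normalizing at most doubles the $L^1$ error. Do the same for $\nu$. The claim follows because OT with a bounded cost is Lipschitz in total variation.

For the second, note that the measures used in the proof of Theorem 2 are mixtures of products of univariate spline densities, pushed forward by maps computable in polynomial time. A sample can be simulated to $t$ bits, with negligible error, in time $(t/\varepsilon)^{O(1)}$. By Markov's inequality, $n=O(\varepsilon^{-1/\alpha})$ samples give accuracy $\varepsilon$ with probability at least $3/4$. On these instances the estimator is thus an algorithm with exponent an absolute constant times $b/\alpha$, and the reduction applies. ∎

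## Appendix A: Additional proofs

### A.1 Proof of Lemma 3

Fix the orbits $\mathcal C_1,\dots,\mathcal C_K$ and omit them from the notation. Given the labels of level $t-1$, each conjunction in (2) is true with probability $q^{-\kappa}=1/(4N)$.

**Small shift.** Let $0\le s<M$ and $\delta_t=\max_a\Pr[z^1_t(a)\ne z^0_t(a+s)]$.

At level $0$ the two labels coincide if $a+s<M$. Otherwise they are $\min_{1\le j\le W}\xi_j$ and $\min_{0\le j<W}\xi_j$, where the values $\xi_j=h_0((a+s-M+jM)P)$ are uniform and pairwise independent. Call a value small if it lies in the lowest fraction $W^{-1/2}$ of $\{0,1\}^J$. The minima agree unless $\xi_0$ or $\xi_W$ is small, or none of $\xi_1,\dots,\xi_{W-1}$ is. By Chebyshev's inequality,
$$\delta_0\le2W^{-1/2}+\frac{W^{1/2}}{W-1}\le4q^{-4K}.$$

At level $t$, use the representatives $a$ and $a+s$ in (2). If the labels differ, then for some $j$ and some tuple of $\mathcal C_t$, one of the $\kappa$ pairs of lower labels differs and one of the two conjunctions is true. Thus
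$$\delta_t\le JN\cdot\kappa\delta_{t-1}\cdot\frac2{4N}\le q^3\delta_{t-1}$$
for large $\ell$. Hence $\delta_K\le4q^{-K}=o(1)$.

**Large shift.** Let $r/10\le s\le9r/10$. The $2MW$ points $aP+\theta Q$, $0\le a<MW$, are then distinct. Let $\delta'_t$ be the maximum of $\Pr[z_t^\theta(a)=z_t^{\theta'}(a')]$ over $(\theta,a)\ne(\theta',a')$. A union bound gives $\delta_0'\le W^22^{-J}$.

Two such labels of level $t$ are computed from $2N$ labels of level $t-1$. These are pairwise distinct except with probability $2N^2\delta'_{t-1}$. Condition on distinct values for them. Different tuples of one orbit differ in every $b_i$, so for each $j$ the $2N$ conjunctions are pairwise independent. Exactly one of them is true with probability at least
$$\frac{2N}{4N}-\frac{(2N)^2}{(4N)^2}=\frac14,$$
and in that case the $j$-th bits differ. These events are independent over $j$, so $\delta_t'\le2N^2\delta'_{t-1}+(3/4)^J$. Therefore
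$$\delta'_K\le(2N^2+1)^KW^2(3/4)^J\le(MW)^4(3/4)^{12\ell}\le\big(16\,(3/4)^{12}\big)^\ell=o(1).$$
Averaging over the orbits proves both claims. ∎

### A.2 Proof of Lemma 4

Let $e_v=|u_v-u_v^*|$, and let $\mathcal E_v$ be the term of node $v$. For a leaf or an untriggered gate, $\mathcal E_v(u^*)=0$ and $\mathcal E_v(u)\ge w_ve_v$.

For a true OR gate, $\mathcal E_v(u^*)=w_v$. For every witness $i$,
$$\mathcal E_v(u)-w_v\ge w_v\big(u_v+2(u_i-u_v)-1\big)=w_v(e_v-2e_i).$$
The same holds for a false AND gate, by exchanging $0$ and $1$. Average these inequalities according to the distribution of weights, and let $\lambda_v\le w_v/2$ be the amount received by $v$. Summing gives
$$\mathcal E(u)-\mathcal E(u^*)\ge\sum_ve_v(w_v-2\lambda_v)\ge0.\qquad∎$$

### A.3 Proof of Lemma 5

Let $\mathcal A$ be the set of $\kappa$-tuples $A=(A_i)$ of $(q-1)$-element subsets of $\Pi$. Below, $B$ and $B_i$ denote $q$-element subsets. The four layers are:

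- $O_i(B)=\bigvee_{\pi\in B}y_i(\pi)$.
- $T(B_1,\dots,B_\kappa)=\bigwedge_iO_i(B_i)$.
- $U(\mathcal C,A)$ is the OR of all $y_i(\pi)$ with $\pi\in A_i$, and of all $T(A_1\cup\{\pi_1\},\dots,A_\kappa\cup\{\pi_\kappa\})$ with $(\pi_i)\in\mathcal C$ and $\pi_i\notin A_i$ for every $i$.
- $Z(\mathcal C)=\bigwedge_{A\in\mathcal A}U(\mathcal C,A)$.

The size is $(Nq)^{O(\kappa q)}=2^{o(\ell)}$.

Call $A$ *silent* if $y_i$ vanishes on $A_i$ for every $i$. Since $N\ge q$, the fraction of silent tuples is
$$\prod_{j=0}^{q-2}\Big(1-\frac N{Nq-j}\Big)^\kappa\ge\Big(1-\frac1{q-1}\Big)^{(q-1)\kappa}\ge4^{-\kappa}.$$
If $A$ is not silent, $U(\mathcal C,A)$ is true. If $A$ is silent, $U(\mathcal C,A)$ is true exactly when some tuple of $\mathcal C$ has all its entries true. So the circuit computes the required functions.

**Weights of $Z$ and $U$.** Give each $Z$ gate weight $1/R$ and each $U$ gate weight $w=2\cdot4^\kappa/(R|\mathcal A|)$. The $U$ layer has total weight $2\cdot4^\kappa$. A false $Z(\mathcal C)$ spreads its weight evenly over the gates $U(\mathcal C,A)$ with $A$ silent. Each receives at most $w/2$.

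**Weights of $T$.** A true $U(\mathcal C,A)$ with $A$ not silent sends its weight to a true input. If $A$ is silent, it chooses a tuple $(\pi_i)\in\mathcal C$ with all entries true, and sends its weight to $T(B_1,\dots,B_\kappa)$ with $B_i=A_i\cup\{\pi_i\}$.

In the second case, $\pi_i$ is the only element of $B_i$ where $y_i$ is true. The receiving gate therefore determines $(\pi_i)$, hence $A$ and $\mathcal C$. (This recovery resembles the encoding argument of Alweiss et al., 2021.) So each $T$ gate receives from at most one $U$ gate, and weight $2w$ suffices. The number of $T$ gates is
$$|\mathcal A|\Big(\frac{Nq-q+1}{q}\Big)^\kappa\le|\mathcal A|N^\kappa=\frac{|\mathcal A|R}4,$$
so their total weight is at most $4^\kappa$.

**Remaining weights.** Give each $O$ gate, and then each input, twice the total weight of the gates it feeds. By symmetry these weights are constant within each layer. The totals are at most $2\kappa4^\kappa$ for the $O$ gates and $2(q\cdot2\kappa4^\kappa+\kappa q\cdot2\cdot4^\kappa)=8\kappa4^\kappa q$ for the inputs. ∎

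### A.4 Proof of Proposition 6

**The circuit.** The leaves are the bits of $h_0(aP+\theta Q)$ for $0\le a<MW$. They are followed by $10K+1$ stages.

- The first $8K$ stages compute $z_0^\theta$. Each takes a minimum of $q$ labels, indexed by the highest remaining base-$q$ digit of $\lfloor a/M\rfloor$.
- Each level $t$ takes two stages. The first computes the bits $y_i(b,v)=[h_{tji}(z^\theta_{t-1}(a+bM_t))=v]$. Exactly one $v$ is true for each $i$ and $b$. The second applies Lemma 5, once for each $(\theta,j,a,\mathcal C_1,\dots,\mathcal C_{t-1})$.
- The last stage tests $z^0_K\ne z_K^1$ for each sequence of orbits.

Apart from the circuits of Lemma 5, every bit is computed by a formula of fan-in two and depth at most an absolute constant times $\log\ell$. Indeed, it involves only parities and comparisons of $\ell^{O(1)}$ bits.

Assign weights backwards, giving the final outputs equal weights of total $2$. Inside a formula, a gate gets twice the weight of its parent. Each input of a formula stage feeds $\ell^{O(1)}$ gates. Give all these inputs the same weight, equal to twice the largest total weight that any of them feeds. In the other stages, rescale the weights of Lemma 5.

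The circuit is balanced. Each stage multiplies the total weight by at most $\ell^{O(1)}$, because $8\kappa4^\kappa q\le\ell$ for large $\ell$. By (1), the total weight is $2^{O(\ell/\kappa)}$.

To remove negations, give every node a twin with the same weight, the opposite value and the dual type, and reconnect the wires by De Morgan's laws. A node and its twin each receive what the node received before, so balance is preserved. This is our first circuit.

The second circuit has one additional unary OR gate on each original output, with equal weights of total $1$. It is also balanced. By Lemma 4, the two minima of $\mathcal E$ differ by $\vartheta$.

**Blocks.** The variables are the binary digits of $a$ and of $\mathcal C_1,\dots,\mathcal C_K$, noting that $R$ is a power of two. There are at most $C_0\kappa\ell$ of them. Group into one block the nodes that differ only in these digits. All other indices are part of the name of the block: the stage, $\theta$, $j$, $i$, $v$, the position in a formula, and the sets $A_i,B_i$.

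There are $2^{o(\ell)}$ blocks, and weights are constant on each. A wire preserves all variables except at most one digit of $a$, in base $q$ or $N$, and one orbit. The wires therefore form $2^{o(\ell)}$ bundles, each joining blocks whose sizes differ by a factor $2^{o(\ell)}$.

**Leaves.** Two points of the curve can be added in time $\ell\,\mathrm{polylog}\,\ell$ on a multitape machine, using fast multiplication and modular inversion (Schönhage and Strassen, 1971; Schönhage, 1971). By Theorem 1, each bit of the sum is computable in space $\sqrt\ell\,\mathrm{polylog}\,\ell$.

Compute $aP+\theta Q$ from $Q$ and the precomputed points $2^iP$ by a binary tree of additions, recomputing input bits whenever they are needed. The tree has depth $O(\log\ell)$, so each leaf value is still computable in space $\sqrt\ell\,\mathrm{polylog}\,\ell$. The configurations of this computation, with a clock, form an acyclic branching program in the digits of $a$. It can be built in time $2^{o(\ell)}$.

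For a block of leaves of weight $w$, create one block for each state of its program, with the digits of $a$ as variables. The initial state is the block of leaves itself. Represent each transition by two opposite bundles of capacity $w$, in which the digit being read is fixed at both ends. Add arcs of capacity $w$ from the source to accepting vertices, and from rejecting vertices to the sink.

Identify the value $1$ with the source side of a cut. If every vertex gets the answer reached from it, none of these arcs is cut. If a leaf gets the wrong value, one of the arcs belonging to its own address $a$ is cut.

**The network.** For an OR gate $v$, add arcs $i\to v$ of capacity $2w_v$ and an arc from $v$ to the sink of capacity $w_v$. For an AND gate, add arcs $v\to i$ of capacity $2w_v$ and an arc from the source to $v$ of capacity $w_v$. A cut whose restriction to the circuit is $u$ has capacity at least $\mathcal E(u)$, and some cut has capacity $\mathcal E(u^*)$. The maximum flow is therefore $\min\mathcal E$.

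Finally, replace the arcs between a whole block and the source or sink by a binary tree, which drops one variable and doubles the capacity at each level. This preserves the maximum flow and uses $O(L)$ bundles. Every bundle now has volume at most $2^{o(\ell)}$ times the total weight, so the network is admissible. ∎

### A.5 Proof of Proposition 7

Let $D=d-3$. Write $x=(x_0,x_1,x_2,\xi)$ and $y=(y_0,y_1,y_2,\zeta)$ with $\xi,\zeta\in[0,1]^D$. Put $\lambda_*(t)=t$, and $\lambda_e(t)=(t+e)/2$ for $e=0,1$. A *type* is a pair $\alpha=(i,e)\in[D]\times\{0,1,*\}$, and $A_\alpha$ applies $\lambda_e$ to the $i$-th coordinate of $[0,1]^D$. A *color* is an integer $\beta\in\{0,\dots,D\}$.

**The cost.** Choose rationals $\delta>0$, $s_\alpha$ and $t_\beta$ such that the intervals $[s_\alpha-2\delta,s_\alpha+2\delta]\subset(0,\frac13)$ and $[t_\beta-2\delta,t_\beta+2\delta]\subset(\frac23,1)$ are pairwise disjoint. Let $\chi:\mathbb R\to[0,1]$ be a standard smooth cutoff, equal to $1$ on $[-\delta,\delta]$ and supported in $[-2\delta,2\delta]$. Set $\chi_{\alpha\beta}=\chi(x_0-s_\alpha)\chi(y_0-t_\beta)$. For $\alpha=(i,e)$ and $\beta\ge1$, define
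$$\begin{aligned}G_{\alpha0}={}&(x_0-s_\alpha-y_0+t_0)^2+(x_1-y_1)^2+\|\xi-\zeta\|^2,\\G_{\alpha\beta}={}&(x_0-s_\alpha-y_0+t_\beta)^2+(x_2-y_1)^2+\|\xi-\zeta\|^2\\&-(\xi_i-\zeta_\beta)^2+(\lambda_e(\xi_i)-\zeta_\beta)^2+2(i-\beta)^2.\end{aligned}$$
For $\beta=i$, the last four terms add up to $\|A_\alpha\xi-\zeta\|^2$. For $\beta\notin\{0,i\}$, we have $G_{\alpha\beta}\ge1$. Let
$$c=\|x-y\|^2+\sum_{\alpha,\beta}\chi_{\alpha\beta}\big(G_{\alpha\beta}-\|x-y\|^2\big).$$
At most one $\chi_{\alpha\beta}$ is nonzero at any point, and none is on the diagonal. So $c\ge0$ and $c(x,x)=0$.

The difference $G_{\alpha\beta}-\|x-y\|^2$ is a sum of nine terms of the form $c_\beta(u_\alpha(x)-v_\beta(y))^2$, with constants $c_\beta$. Six are the scalar squares displayed above, and three are $-(x_j-y_j)^2$ for $j=0,1,2$. Expanding each square and summing over $\alpha$ and $\beta$ gives $27$ products of a smooth function of $x$ and a smooth function of $y$. This proves (3).

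**A normal form for the network.** We store stacks of bits as binary expansions, as in Moore (1990). Distribute the $L$ variables, in a fixed order, among stacks $2,\dots,D$, with at most $H=\lceil L/(D-1)\rceil$ in each. Stack $1$ is scratch space. A vertex becomes the dyadic box whose $i$-th side has as its digits the contents of stack $i$, read from the top. The boxes of a block partition $[0,1]^D$, and pushing the bit $e$ on stack $i$ is the map $A_{(i,e)}$.

A *step* of type $\alpha$ joins every box $V$ of one block to the box $A_\alpha V$ of another, by arcs of equal capacity and the same direction. One direction is a push and the other is a pop.

A bundle deletes its fixed tail bits and then inserts its fixed head bits. To delete or insert one bit, move the bits above it to stack $1$, pop or push it, and move them back. To move a bit, for each $e=0,1$, pop $e$ into a new block and push $e$ from there into a common new block. A bundle with no fixed bits is a single step of type $(1,*)$.

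Each bundle is thus replaced by $O(L^2)$ steps of the same capacity, none with more arcs than the larger of its two blocks has vertices. The new vertices lie on internally disjoint paths, and the complete paths correspond to the original arcs. The maximum flow is unchanged.

We make two further changes that also preserve it.

- Give color $0$ to all blocks so far. Split each step of type $(i,e)$ into steps of types $(i,e)$ and $(i,*)$ through a new block of color $i$. Every step of type $\alpha=(i,e)$ then joins boxes $V$ of color $0$ to boxes $A_\alpha V$ of color $i$.
- For each pop of $e$ out of a block, add a pop of $1-e$, of the same capacity, into a new block with no outgoing arcs. The total capacity $\mathrm{out}(v)$ leaving a vertex $v$ then depends only on its block.

The resulting network has $B=2^{o(\ell)}$ blocks and total capacity $\Lambda=2^{O(\ell/\kappa)}$. We may assume $\Lambda\ge1$. All boxes have sides at least $2^{-H}$.

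**The densities.** Fix $F\in[0,\mathrm{out}(\text{source})]$. We use the classical reduction from flows to transportation (see Ahuja et al., 1993). Each arc $a$ has supply equal to its capacity $w_a$. Each vertex has demand
$$\mathrm{dem}(v)=\mathrm{out}(v)+F\,\mathbf 1_{v=\text{sink}}-F\,\mathbf 1_{v=\text{source}}.$$
Supplies and demands both add up to $\Lambda$.

Choose rational intervals $\Delta_b\subset(0,1)$, one for each block, of length $1/(4B)$ and at mutual distance at least $1/(4B)$. Let $k_b$ and $k$ be the probability densities on $\Delta_b$ and $[-\delta,\delta]$ obtained by rescaling $(1-t^2)_+^{m+1}$.

Consider an arc $a$ of type $\alpha$, whose end of color $0$ is the box $V$ of block $b$ and whose other end lies in block $b'$. Let $\mu_a$ have density
$$k(x_0-s_\alpha)\,k_b(x_1)\,k_{b'}(x_2)\,\mathbf 1_V(\xi)/|V|.$$
For a vertex $v$, which is a box $V$ of a block $b$ of color $\beta$, let $\nu_v$ have density
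$$k(y_0-t_\beta)\,k_b(y_1)\,\mathbf 1_V(\zeta)/|V|.$$
Set $\mu'=\Lambda^{-1}\sum_aw_a\mu_a$ and $\nu'=\Lambda^{-1}\sum_v\mathrm{dem}(v)\nu_v$.

Supplies are constant on steps and demands are constant on blocks, so the indicators add up to constants. Hence $\mu'$ and $\nu'$ are mixtures of $2^{o(\ell)}$ products of bumps in the first three coordinates, with $C^m$ norm $O(B^{m+2})$. For a suitable $\eta=2^{-o(\ell)}$, the measures
$$\mu=(1-\eta)\,dx+\eta\mu',\qquad\nu=(1-\eta)\,dy+\eta\nu'$$
have the form and the derivative bounds stated in the proposition.

**If the maximum flow is at least $F$, then $\mathrm{OT}(\mu,\nu)=0$.** Let $a$ have type $\alpha=(i,e)$. Draw $x\sim\mu_a$ and an independent $U$ uniform on $[0,1]$. The points
$$(x_0-s_\alpha+t_0,\ x_1,\ U,\ \xi)\qquad\text{and}\qquad(x_0-s_\alpha+t_i,\ x_2,\ U,\ A_\alpha\xi)$$
have laws $\nu_v$ for the two ends $v$ of $a$, and both are at cost zero from $x$.

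Take a flow of value $F$. Let each arc send an amount equal to its flow to its head, and the rest of its supply to its tail. By conservation, every vertex receives its demand. Leaving the uniform part in place completes a coupling of cost zero.

**If the maximum flow is at most $F-1/20$, then $\mathrm{OT}(\mu,\nu)$ is bounded below.** Set
$$\tau=\frac1{20\Lambda},\qquad\rho=\frac{\tau\delta\,2^{-H}}{16DB}.$$
Let $\mathcal U$ be the source side of a minimum cut. The arcs with both ends in $\mathcal U$ have total supply
$$\sum_{v\in\mathcal U}\mathrm{out}(v)-\mathrm{cut}(\mathcal U)\ge\sum_{v\in\mathcal U}\mathrm{dem}(v)+\frac1{20}.\tag{5}$$

The *core* of $\mu_a$ or $\nu_v$ is its support with the box $V$ shrunk by $2\rho$ on every side. It misses mass at most $4\rho D2^H\le\tau/4$. Let $S$ be the union of the cores of the arcs with both ends in $\mathcal U$. Let $S'$ be the union of the cores of the vertices outside $\mathcal U$. By (5), $\mu'(S)+\nu'(S')\ge1+\tau/2$.

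Write $\Phi_S=(1-\mathrm{dist}(\cdot,S)/\rho)_+$, and similarly $\Phi_{S'}$. Define
$$\Phi(x)=\Phi_S(x)-\Phi_{S'}(x)+\min\{1,(3x_0-1)_+\}.$$
This function is $3/\rho$-Lipschitz. It equals $\Phi_S$ where $x_0\le1/3$, and $1-\Phi_{S'}$ where $x_0\ge2/3$. Therefore
$$\int\Phi\,d(\mu-\nu)\ge\eta\tau/2.\tag{6}$$

We claim that for all $x,y$,
$$\Phi(x)-\Phi(y)\le\frac3\rho\sqrt{c(x,y)}.\tag{7}$$
If every $\chi_{\alpha\beta}(x,y)$ vanishes, this is the Lipschitz bound. Otherwise let $\chi_{\alpha\beta}(x,y)>0$, with $\alpha=(i,e)$. Then $c\ge\min(1/9,G_{\alpha\beta})$, and the left side of (7) equals $\Phi_S(x)+\Phi_{S'}(y)-1\le1$.

If the left side is positive, then $x$ is within $\rho$ of the core of an arc $a$ with both ends in $\mathcal U$, and $y$ is within $\rho$ of the core of a vertex $v\notin\mathcal U$. Since $\rho\le\delta$, the arc has type $\alpha$ and the vertex has color $\beta$.

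Suppose that $G_{\alpha\beta}<\rho^2$. Then $\beta\in\{0,i\}$, and we let $v'$ be the end of $a$ of color $\beta$. The second square in $G_{\alpha\beta}$ shows that the intervals of the blocks of $v$ and $v'$ are within $3\rho$ of each other, so these blocks coincide. The point $\xi$ (if $\beta=0$) or $A_\alpha\xi$ (if $\beta=i$) lies in the box $v'$. It is at distance less than $\rho$ from $\zeta$, so it also lies in the interior of the box $v$. Thus $v=v'\in\mathcal U$, a contradiction. Hence $c\ge\rho^2$, and (7) follows.

Integrate (7) against any coupling. With (6) and Jensen's inequality, we obtain
$$\mathrm{OT}(\mu,\nu)\ge(\eta\tau\rho/6)^2\ge2^{-O(\ell/\kappa+\kappa\ell/d)}=2^{-O(\ell/\sqrt d)}.$$

**Conclusion.** Choose $\varepsilon=2^{-\Theta(\ell/\sqrt d)}$ smaller than a third of this bound. Approximate $\mathrm{OT}(\mu,\nu)$ within $\varepsilon$ for each multiple $F$ of $1/20$ in $[0,\mathrm{out}(\text{source})]$. There are at most $20\Lambda+1$ of them. The largest $F$ whose approximation is at most $\varepsilon$ lies within $1/20$ of the maximum flow. ∎
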